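# Pattern Graph Models without Odds Models: Root-$n$ Inference Governed by the Overlap between Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pattern graph identifies the complete-data distribution under non-monotone, nonignorable missingness through one odds function per incomplete pattern. The fractional imputation estimator of Cho, Kim and Berg is asymptotically normal when a parametric outcome model and all logistic odds models are correct. We show that the odds models can be dropped. For any regular pattern graph, bounded outcomes and log-odds of Hölder smoothness $\alpha$, we construct an estimator that is root-$n$ consistent and asymptotically normal whenever $\alpha>d_*/4$ and a rank condition holds. Here $d_*$ is the largest number of continuous variables shared by two incomplete patterns, however many variables each pattern contains. Apart from isolated values of $\alpha$, the variance attains the local asymptotic minimax bound. We verify the rank condition for a class of truncated normal models on a broad family of graphs. For every graph in this family, the threshold $d_*/4$ cannot be lowered.

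**Keywords:** Fractional imputation, Local asymptotic minimax bound, Missing not at random, Non-monotone missing patterns, Pattern graphs

## 1 Introduction

In many studies different units lack different variables, and the chance of a given pattern may depend on values that were not recorded. The regular pattern graphs of Chen [1] give identifying assumptions for such data. Each incomplete pattern is compared with a set of more complete parent patterns, and the odds in this comparison depend only on the variables that the pattern reveals.

Several estimators are available in this framework. Chen [1] developed weighting, regression and multiply robust estimators. Tchetgen Tchetgen et al. [2] had treated the complete-case restriction, and Dong et al. [3] obtained an efficient estimator by sequential balancing. Cho et al. [4] added a parametric model for the complete data and fitted it by fractional imputation (FI) [5]. Their main theorem gives asymptotic normality when this model and every logistic odds model are correct. Because the mechanism is nonignorable, an error in the odds generally biases the imputations even if the outcome model is right.

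A separate literature asks how smooth an unknown nuisance function must be. Some restriction is needed in general [6, 7]. For nuisance functions of $d$ variables with smoothness $\alpha$, the usual product-rate argument requires $\alpha>d/2$. Higher-order corrections reach $d/4$, which is optimal for standard functionals [8–11]. In likelihood models one can also make a score orthogonal to all nuisance derivatives up to a given order [12–14]. For pattern graphs this last device can fail completely: orthogonality to the mixed second derivatives in two different odds may leave no information about the outcome model (Section 4.3).

In this paper, we keep the outcome model of [4] and let any or all of the odds be nonparametric. We show that the relevant dimension is then the largest overlap $d_*$ between two patterns, rather than the largest size $d$ of a pattern. For example, let two incomplete patterns share two covariates and contain ten further variables each. The conditions above read $\alpha>6$ and $\alpha>3$, whereas ours reads $\alpha>1/2$.

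The method treats the low powers of each odds error as separate unknown functions, which the outcome model identifies under a rank condition. Products of errors from different patterns are then estimated and subtracted. The cost of estimating such a product, of any length, is controlled by pairwise overlaps alone. We borrow projection on higher derivatives from [12–14], multiresolution estimation of polynomial functionals from [9, 10], and the use of a separate subsample for each factor from [15].

Section 2 reviews the model, and Section 3 constructs the estimator. Section 4 states the limit theorem, the matching lower bound and the sharpness result. Section 5 discusses limitations. Proofs are in the appendices.

## 2 Review of the Pattern Graph Approach

### 2.1 Response probabilities

Let $Y=(Y_1,\dots,Y_p)$. Each coordinate is either continuous, with values in $[0,1]$, or categorical, with values in a finite set of at least two real numbers. Integrals over coordinates use uniform probability measures.

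The response pattern $\Delta$ takes values in $\mathcal D\subset\{0,1\}^p$, which contains the complete pattern $\mathbf 1$. Write $y_\delta$ and $y_{-\delta}$ for the observed and missing parts of $y$ under $\delta$. The data are $n$ independent copies of $O=(\Delta,Y_\Delta)$.

In a regular pattern graph, every $\delta\ne\mathbf 1$ has a nonempty parent set $P_\delta\subset\mathcal D$, whose members observe a strict superset of the variables of $\delta$. The probabilities $\pi_\delta(y)=P(\Delta=\delta\mid Y=y)$ satisfy

$$
\pi_\delta(y)=e^{\lambda_\delta(y_\delta)}\sum_{\kappa\in P_\delta}\pi_\kappa(y)\quad(\delta\ne\mathbf 1),\qquad \sum_{\delta\in\mathcal D}\pi_\delta(y)=1. \tag{1}
$$

Thus $\pi_\delta/\pi_{\mathbf 1}$ is the sum, over paths from $\mathbf 1$ to $\delta$, of the product of the odds along the path. Let $p_\delta$ and $q_\delta$ be the subdensities of $Y_\delta$ on the events $\{\Delta=\delta\}$ and $\{\Delta\in P_\delta\}$. Then $\lambda_\delta=\log(p_\delta/q_\delta)$.

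We assume that $Y$ has density $f(y;\theta)$, $\theta\in\Theta$. The target is $\zeta(\theta)=\int h(y)f(y;\theta)\,dy$ for a known integrable $h$.

### 2.2 The existing result and the enlarged model

Cho et al. [4] take $\lambda_\delta=(1,y_\delta^\top)\phi_\delta$ for every incomplete pattern. They fit $\phi$ by logistic regression, fit $\theta$ by likelihood with $\phi$ fixed, and average the imputed values of $h(Y)$. Their Theorem 1 gives a root-$n$ normal limit, whose variance we denote by $V_{\rm FI}$.

We choose any set $\mathcal R\subset\mathcal D\setminus\{\mathbf 1\}$ and keep the logistic form only outside $\mathcal R$. For $r\in\mathcal R$ we assume only $\|\lambda_r\|_\alpha\le L$. Here $\alpha>0$, and $\|\cdot\|_\alpha$ is the Hölder norm in the continuous coordinates, maximized over categorical values. The choice $\mathcal R=\emptyset$ gives the model of [4], and the largest choice uses no odds model.

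Write $\eta=(\theta,\phi)\in\Theta\times\Phi$ and $\omega=(\eta,(\lambda_r)_{r\in\mathcal R})$. Let $\mathcal W$ be the resulting parameter set, with the uniform metric on the log-odds. The observed-data density is

$$
g_\omega(\delta,y_\delta)=\int f(y;\theta)\,\pi_\delta(y)\,dy_{-\delta}.
$$

Let $d_\delta$ be the number of continuous variables observed under $\delta$, and put

$$
d=\max_{r\in\mathcal R}d_r,\qquad 
d_*=\max_{r\ne r'\in\mathcal R}\#\{\text{continuous variables observed under both }r\text{ and }r'\}.
$$

An empty maximum is zero.

## 3 Proposed Method Using Nonparametric Odds

### 3.1 An enlarged information operator

For $r\in\mathcal R$, let $K_r=\max\{1,\lfloor d_r/(2\alpha)\rfloor\}$. Let $\mathcal H$ be the Hilbert space of vectors $x=(v,(m_{rk}))$, where $v\in\mathbb R^{\dim\eta}$ and $m_{rk}$ is a square-integrable function of $y_r$, for $r\in\mathcal R$ and $1\le k\le K_r$. Define

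$$
B_\omega x=v^\top\partial_\eta g_\omega+\sum_{r\in\mathcal R}\sum_{k=1}^{K_r}\int \frac{f}{k!}\,\frac{\partial^k\pi_\delta}{\partial\lambda_r^k}\,m_{rk}\,dy_{-\delta},
\qquad \mathcal I_\omega x=B_\omega^*(B_\omega x/g_\omega). \tag{2}
$$

The derivative is with respect to the value $\lambda_r(y_r)$, and $B_\omega^*$ is the adjoint in unweighted $L^2$. No mixed derivatives appear in (2).

Our rank condition, (A3) in Appendix A, is that $\mathcal I_\omega$ is invertible. For $\mathcal R=\emptyset$, this is nonsingularity of the Fisher information. With $\dot\zeta=\partial\zeta/\partial\eta$, define $\Psi_\omega$, $\psi_\omega$ and $V$ by

$$
v^\top\Psi_\omega=\frac{B_\omega\mathcal I_\omega^{-1}(v,0)}{g_\omega},\qquad 
\psi_\omega=\dot\zeta^\top\Psi_\omega,\qquad V(\omega)=E_\omega\psi_\omega^2. \tag{3}
$$

Since $B_\omega^*1=0$, we have $E_\omega\Psi_\omega=0$.

### 3.2 Estimation procedure

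Assume $\alpha>d_*/4$. As in Theorem 1 of [4], integrals under a fitted model are evaluated exactly.

Let $\Pi_j$ be the $L^2$ projection onto functions that are polynomials of degree at most $\lceil\alpha\rceil$ on each dyadic cube of side $2^{-j}$, separately for each categorical value. It also acts on finite signed measures. Put

$$
\gamma_\delta=\frac{\alpha}{2\alpha+d_\delta},\qquad j_\delta=\Big\lceil\frac{\log_2n}{2\alpha+d_\delta}\Big\rceil .
$$

**Step 1 (pilot fit).** Set aside $\lfloor n/\log n\rfloor$ units. Estimate $p_\delta$ and $q_\delta$ by applying $\Pi_{j_\delta}$ to their empirical measures. Truncate the estimates $\hat p_\delta,\hat q_\delta$ to a fixed compact subinterval of $(0,\infty)$ containing all values allowed by $\mathcal W$.

Choose each $\tilde\lambda_\delta$ in its model to minimize the uniform distance to $\log(\hat p_\delta/\hat q_\delta)$. Then choose $\tilde\theta$ to minimize $\|f(\cdot;\theta)-\hat p_{\mathbf 1}/\tilde\pi_{\mathbf 1}\|_\infty$. Minimization over finite $1/n$-nets suffices. A tilde denotes evaluation at the resulting $\tilde\omega\in\mathcal W$. The remaining steps use the other units.

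**Step 2 (unbiased inputs).** Let $u=\tilde B^*(g_\omega/\tilde g)$. Its $\eta$-component is the mean of the fitted score $\partial_\eta\log\tilde g(O)$. Its $(r,k)$-component is the density of the mean of the random signed measure

$$
A\mapsto E_{\tilde\omega}\Big\{\frac{1}{k!\,\tilde\pi_\Delta}\frac{\partial^k\tilde\pi_\Delta}{\partial\lambda_r^k}\,1(Y_r\in A)\ \Big|\ O\Big\}, \tag{4}
$$

which is a fractional imputation with signed weights. Similarly, $t_r=p_r-e^{\tilde\lambda_r}q_r$ is the density of the mean of a point mass at $Y_r$ with weight

$$
1(\Delta=r)-e^{\tilde\lambda_r(Y_r)}1(\Delta\in P_r). \tag{5}
$$

Define $c_r=(t_r/\hat p_r)^{K_r+1}$.

**Step 3 (expansion).** Write $v=\eta-\tilde\eta$ and $e_r=\lambda_r-\tilde\lambda_r$. Fix an integer $J>1/\gamma_{\mathbf 1}$. Take the degree-$J$ Taylor polynomial of $f\pi_\delta$ in $(v,e)$ and integrate over $y_{-\delta}$.

Delete the monomials divisible by some $e_r^{K_r+2}$. In each remaining monomial, replace the full power $e_r^k$ by $m_{rk}$ if $1\le k\le K_r$, and by $c_r$ if $k=K_r+1$. The result has the form $\tilde g+\tilde Bx+Q(x,c)$, which defines $Q$. Each monomial of $Q$ has at most one factor from each pattern. Starting from $x^{(0)}=0$, define

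$$
x^{(l+1)}=\tilde{\mathcal I}^{-1}u-\tilde{\mathcal I}^{-1}\tilde B^*\{Q(x^{(l)},c)/\tilde g\}. \tag{6}
$$

When multiplied out, the $\eta$-component of $x^{(J)}$ equals $E_\omega\tilde\Psi$ plus a fixed finite number of known multilinear forms $T(w_1,\dots,w_k)$ with $k\ge2$. Each input $w_i$ is a component of $u$ or one of the $t_r$. We call the $K_r+1$ inputs coming from one factor $c_r$ a *cluster*. Discard the forms with two or more clusters.

**Step 4 (correction).** Choose $\beta\in(1/2,7/12)$ such that

$$
\beta d_*<2\alpha,\qquad \beta d_r<(K_r+1)\alpha\quad(r\in\mathcal R). \tag{7}
$$

This is possible because $d_*<4\alpha$ and $d_r<2\alpha(K_r+1)$.

Give each component of $u$ the base level $0$, and give $t_r$ the base level $j_r$. Let $D_j=\Pi_j$ at the base level and $D_j=\Pi_j-\Pi_{j-1}$ above it. For a form with $k$ inputs, split the units into $k$ nearly equal folds. Let $\hat w_i$ be the average over fold $i$ of the unbiased estimator of $w_i$ from Step 2. Put

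$$
\hat T=\sum_{\alpha(j_1+\dots+j_k)\le\beta\log_2n}T(D_{j_1}\hat w_1,\dots,D_{j_k}\hat w_k), \tag{8}
$$

where each index starts at its base level. The proposed estimator is

$$
\hat\eta=\tilde\eta+\mathbb P_n\tilde\Psi+\sum_T\hat T,\qquad \hat\zeta=\zeta(\hat\theta), \tag{9}
$$

where $\mathbb P_n$ averages over the non-pilot units. If $\tilde{\mathcal I}$ is not invertible or $\zeta(\hat\theta)$ is undefined, set $\hat\zeta=\zeta(\tilde\theta)$.

### 3.3 Variance estimation

We estimate the variance of $\hat\zeta$ by $V(\tilde\omega)/n$. Alternatively, one can draw bootstrap samples from $g_{\tilde\omega}$, repeat Steps 1–4, and use the quantiles of $\hat\zeta^*-\zeta(\tilde\theta)$.

## 4 Theoretical Properties

The graph is fixed. Throughout, we assume Conditions (A1) and (A2) of Appendix A, which require a smooth, positive and identifiable outcome model.

### 4.1 The influence function and asymptotic normality

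**Proposition 1 (Rank condition).** *Condition (A3) holds on a relatively open subset of $\mathcal W$. If $\alpha>d/4$, it holds on all of $\mathcal W$, for every regular pattern graph.*

**Theorem 1 (Asymptotic linearity and normality).** *Consider any regular pattern graph, any $\mathcal R$, and any $\alpha>d_*/4$. Suppose (A3) holds at $\omega_0$. For every sequence $\omega_n\to\omega_0$ in $\mathcal W$, under $\omega_n$,*

$$
\sqrt n\{\hat\zeta-\zeta(\theta_n)\}=n^{-1/2}\sum_{i=1}^n\psi_{\omega_n}(O_i)+o_p(1)\xrightarrow{d}N\{0,V(\omega_0)\},
$$

*and $V(\tilde\omega)\xrightarrow{p}V(\omega_0)$.*

Because the sequence is arbitrary, Wald intervals are uniformly valid on compact subsets of $\mathcal W$ on which (A3) holds and $V>0$. Applying the theorem along almost surely convergent subsequences of $\tilde\omega$ gives consistency of the bootstrap distribution.

If no two patterns in $\mathcal R$ share a continuous variable, every $\alpha>0$ is allowed. This includes any graph in which only one odds model is dropped.

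For $\mathcal R=\emptyset$, the variance $V$ is the Cramér–Rao bound. The influence function in [4] comes from unbiased estimating equations, so its covariance with the score is $\dot\zeta$. Hence $V\le V_{\rm FI}$, which is the classical one-step improvement. The new content of Theorem 1 is the case $\mathcal R\neq\emptyset$.

### 4.2 A matching lower bound

For $\alpha<d/4$, the variance $V$ can exceed the usual semiparametric bound. The next result shows that this excess is unavoidable.

Let $b=(b_r(y_r))_{r\in\mathcal R}$ be smooth. Call $(b,k)$ *admissible* if $k=1$, or if the patterns with $b_r\ne0$ have more than $2k\alpha$ continuous variables in common. Let $\Lambda$ be the linear span of the derivatives $\partial_\tau^kg_{\eta_0,\lambda_0+\tau b}|_{\tau=0}$ over admissible pairs. For $\dot\zeta\neq0$, define

$$
V^*=\sup_{v:\,\dot\zeta^\top v\ne0}\ \sup_{z\in\Lambda}\ \frac{(\dot\zeta^\top v)^2}{\int(v^\top\partial_\eta g_{\omega_0}+z)^2/g_{\omega_0}}\in(0,\infty], \tag{10}
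$$

where the integral includes the sum over patterns.

**Theorem 2 (Local asymptotic minimax bound).** *Let $\alpha>0$. Suppose that $\eta_0$ is an interior point, $\|\lambda_{0r}\|_\alpha<L$ for all $r\in\mathcal R$, and $\dot\zeta\ne0$. For any estimators $\check\zeta_n$, any neighborhood $\mathcal U$ of $\omega_0$ in $\mathcal W$, and any bounded, continuous, nondecreasing $\ell\ge0$,*

$$
\liminf_{n\to\infty}\ \sup_{\omega\in\mathcal U}E_\omega\,\ell\{\sqrt n\,|\check\zeta_n-\zeta(\theta)|\}\ \ge\ E\,\ell(\sqrt{V^*}\,|Z|),\qquad Z\sim N(0,1).
$$

*If $V^*=\infty$, the right side is $\sup\ell$, so no estimator is uniformly root-$n$ consistent on $\mathcal U$. If $\alpha>d_*/4$, (A3) holds at $\omega_0$, and no $d_r/(2\alpha)$ is an integer greater than one, then $V^*=V(\omega_0)$.*

### 4.3 Sharpness of the overlap threshold

Call an incomplete pattern *maximal* if no other incomplete pattern dominates it. We consider graphs with at least two maximal patterns, each of which observes a variable that no other incomplete pattern observes. The remaining patterns, the overlaps and the edges are arbitrary. The graph in the simulation study of [4] has this form.

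Let all variables be continuous and let $\mathcal R=\mathcal D\setminus\{\mathbf 1\}$. At the base point $\omega_0$, let the log-odds be linear with positive slopes, with $\|\lambda_{0r}\|_\alpha<L$. Let the density of $Y$ be

$$
f_0(y)\propto\exp\Big(\sum_j\theta_jy_j+\sum_{j\le k}\theta_{jk}y_jy_k\Big),\qquad \theta_{jk}>0\ \ (j<k). \tag{11}
$$

This includes normal laws with positive partial correlations, truncated to the cube.

**Theorem 3 (Exact threshold).** *For every such graph and base point, the following hold.*

*(a) In the outcome model consisting of all log-quadratic densities with parameter in a compact convex neighborhood of that of $f_0$, (A3) holds at $\omega_0$ for every $\alpha>d_*/4$.*

*(b) There are a one-parameter outcome model through $f_0$ and a smooth $h$ such that (A3) holds at $\omega_0$ for every $\alpha>d_*/4$, while $V^*=\infty$ for every $\alpha<d_*/4$.*

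*(c) There are another one-parameter outcome model through $f_0$ and a smooth $h$ such that $V^*=\infty$ for every $\alpha<d/4$.*

By openness, part (a) makes Theorem 1 applicable throughout a neighborhood of $\omega_0$, which contains rough, non-logistic odds. Part (b) shows that $d_*/4$ cannot be lowered for any of these graphs. Part (c) shows that (A3) cannot simply be omitted. It also shows that a method required to work for all smooth outcome densities and targets cannot go below $d/4$.

In the model of part (b), $\partial_\theta g$ is a linear combination of first and mixed second derivatives of $g$ in the odds. Any estimating function orthogonal to all nuisance derivatives of order at most two is therefore uncorrelated with the score for $\theta$. Theorem 1 still applies to this model.

## 5 Concluding Remarks

Given a correct outcome model and the rank condition, logistic odds can be replaced by a smoothness assumption whose strength depends only on pairwise overlaps.

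The results have several limits:

- Like [4], we require a correct graph and outcome model. We also assume bounded support and known $\alpha$ and $L$.
- Theorem 1 does not cover $\alpha=d_*/4$. When some $d_r/(2\alpha)$ is an integer greater than one, it applies, but we have not proved that its variance is optimal.
- For $\alpha\le d/4$, Condition (A3) is a real restriction. It fails, for example, if a pattern with $K_r\ge2$ dominates all other incomplete patterns.
- The number of correction terms grows quickly as $\alpha$ decreases, and we have not studied finite-sample performance.

## Appendix A. Regularity Conditions and Auxiliary Results

**(A1)** The sets $\Theta$ and $\Phi$ are compact and convex. For $\theta$ in an open set containing $\Theta$, $f(\cdot;\theta)$ is a positive density, and $f$ and all its $\theta$-derivatives are jointly continuous. Also $\sup_{\theta\in\Theta}\|f(\cdot;\theta)\|_\alpha<\infty$.

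**(A2)** The map $\theta\mapsto f(\cdot;\theta)$ is one-to-one on $\Theta$, with nonsingular complete-data Fisher information.

**(A3)** At the parameter under consideration, $\|B_\omega x\|_2\ge c\|x\|_{\mathcal H}$ for some $c>0$ and all $x\in\mathcal H$.

By compactness, $f$, $\pi_\delta$ and $g_\omega$ are bounded above and away from zero, and $\|f(\cdot;\theta)-f(\cdot;\theta')\|_\infty\ge c|\theta-\theta'|$. In particular, (A3) is equivalent to invertibility of $\mathcal I_\omega$. Unsubscripted constants $c$ and $C$ in bounds may change from line to line.

For a function $z=(z_\delta(y_\delta))_\delta$, define

$$
(\Xi z)_{\mathbf 1}=z_{\mathbf 1},\qquad (\Xi z)_\delta=z_\delta-e^{\lambda_\delta}\sum_{\kappa\in P_\delta}\int z_\kappa\,dy_{-\delta}\quad(\delta\ne\mathbf 1).
$$

The map $\Xi$ is bounded on $L^2$. It is injective because it is triangular with identity diagonal.

**Proof of Proposition 1.** The operator $B_\omega$ is continuous in $\omega$ in operator norm, which gives openness.

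Let $z=B_\omega x$ with $m_{rk}=0$ for $k\ge2$. Write $\dot\lambda_\delta$ for the direction in which $\lambda_\delta$ moves. Differentiating (1) gives $(\Xi z)_\delta=p_\delta\dot\lambda_\delta$. Hence each $m_{r1}$ and the $\phi$-part of $v$ have norm at most $C\|z\|_2$.

Next, $z_{\mathbf 1}$ equals $\pi_{\mathbf 1}v_\theta^\top\partial_\theta f$ plus bounded multiples of the $\dot\lambda_\delta$. By (A2), $|v_\theta|\le C\|z\|_2$. If $\alpha>d/4$, every $K_r$ equals one, so this proves (A3). ∎

We also need pointwise control of $\mathcal I_\omega^{-1}$. Regard categorical values as a finite vector index. For a set $I$ of continuous coordinates, let $\mathcal A_I$ consist of the operators

$$
(G_Iw)(y)=\int k(y,y_I')\,w(y_I',y_{-I})\,dy_I'
$$

with bounded measurable matrix kernel $k$. Thus $\mathcal A_\emptyset$ consists of multiplications, and $\mathcal A_I\mathcal A_{I'}\subset\mathcal A_{I\cup I'}$. The sum $\mathcal A=\sum_I\mathcal A_I$, normed by the infimum of $\sum_I\|k_I\|_\infty$ over representations, is a Banach algebra closed under adjoints. Kutsenko [16] gives closely related inversion results for regulated kernels.

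**Lemma 1.** *If $G\in\mathcal A$ is invertible on $L^2$, then $G^{-1}\in\mathcal A$.*

**Proof.** Write $G=\sum_{I'}G_{I'}$ and fix $I$. Conjugate by multiplication with $\exp(it\sum_{j\notin I}y_j)$. This fixes $G_{I'}$ when $I'\subset I$. The other terms tend strongly to zero as $t\to\infty$, by the Riemann–Lebesgue lemma and dominated convergence. The same holds for the adjoint. Hence $\sum_{I'\subset I}G_{I'}$ and its adjoint are bounded below, so this sum is invertible.

Taking $I=\emptyset$ and multiplying by $G_\emptyset^{-1}$, we may assume $G=\mathrm{Id}+\sum_{|I'|\ge m}G_{I'}$ with $m=1$.

If $|I|=m$, then $\mathrm{Id}+G_I$ is invertible by the first paragraph. It acts separately for each value of $y_{-I}$, so the inverses on these fibres have essentially bounded norms. We have

$$
(\mathrm{Id}+G_I)^{-1}=\mathrm{Id}-G_I+G_I(\mathrm{Id}+G_I)^{-1}G_I .
$$

The last term has a bounded kernel by the Cauchy–Schwarz inequality on each fibre. Thus the inverse lies in $\mathrm{Id}+\mathcal A_I$.

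Multiplying $G$ by this inverse removes $G_I$ and creates only terms indexed by sets of size greater than $m$. Do this for every $I$ of size $m$, and then increase $m$. After finitely many steps the product is the identity. ∎

The space $\mathcal H$ is the range of an orthogonal projection $P\in\mathcal A$, which averages each component over its unused coordinates. Under (A3), Lemma 1 applies to $\mathcal I_\omega P+\mathrm{Id}-P$. This operator is continuous in $\omega$ in the norm of $\mathcal A$. A Neumann series then shows that $\mathcal I_\omega^{-1}$ is bounded and continuous in that norm near $\omega_0$. In particular, $\Psi_\omega$ is continuous in $L^\infty$ and $V$ is continuous.

## Appendix B. Proof of Theorem 1

The next lemma is where the overlap enters.

**Lemma 2.** *For $\tilde\omega$ near $\omega_0$, each form in Step 3 satisfies*

$$
|T(w_1,\dots,w_k)|\le C\sum\int\prod_{i=1}^k|w_i(\xi_{F_i})|\,d\xi \tag{12}
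$$

*for arbitrary bounded inputs. The sum is finite. In each summand, $\xi$ is a finite list of scalar variables and $F_i$ selects distinct variables as the arguments of $w_i$. Inputs in the same cluster have the same $F_i$. Any other two inputs share at most $d_*$ continuous variables.*

**Proof.** We show by induction on $l$ that such a bound holds for each term of each component of $x^{(l)}$. In the $(r,k)$-component, the coordinates of $y_r$ may be left unintegrated. In the $\eta$-component, all variables are integrated. The corresponding bounds for $u$ and $c_r$ are immediate.

In a monomial of $Q$, the nonconstant factors belong to different patterns. Give them disjoint integration variables. Two inputs lying in the factors for $r$ and $r'$ can then share only coordinates observed under both $r$ and $r'$.

The remaining operations in (6) belong to $\mathcal A$. They are therefore dominated by a constant times a finite sum of averages over coordinates. Averaging turns a coordinate into an integration variable in all inputs at once, so it creates no new sharing. Finally, the $(r,k)$-component does not depend on $y_{-r}$, so we may average its bound over $y_{-r}$. We average the bound for the $\eta$-component over all coordinates. ∎

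**The pilot fit.** We use the standard bounds $\|\Pi_jw\|_\infty\le C\|w\|_\infty$ and $\|w-\Pi_jw\|_\infty\le C2^{-j\alpha}\|w\|_\alpha$.

The functions $p_\delta,q_\delta$ have bounded Hölder norms. Bernstein's inequality and a union bound over cubes show that their estimates have uniform error $O_p(n^{-\gamma_\delta}\log n)$, uniformly on $\mathcal W$. The true parameter is a candidate in each minimization of Step 1. Hence, with probability tending to one,

$$
\|e_r\|_\infty+\|\hat p_r-p_r\|_\infty\le\rho_r:=n^{-\gamma_r}\log^2n,\qquad |v|\le\rho:=n^{-\gamma_{\mathbf 1}}\log^2n .
$$

Condition on a pilot sample in this event. Then $\tilde\omega\to\omega_0$, and all bounds below are uniform. Note that $\rho_r\le\rho$. The inequality $d_r<2\alpha(K_r+1)$ gives

$$
(K_r+2)\gamma_r>\tfrac12,\qquad (K_r+1)\gamma_r>\tfrac13 . \tag{13}
$$

**The expansion.** Since $t_r=p_r(1-e^{-e_r})$, we have $c_r=e_r^{K_r+1}+O(\rho_r^{K_r+2})$. Put $x^\circ=(v,(e_r^k))$. Taylor's theorem and (13) give, in uniform norm,

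$$
g_{\omega_n}-\tilde g=\tilde Bx^\circ+Q(x^\circ,c)+o(n^{-1/2}).
$$

Divide by $\tilde g$ and apply $\tilde{\mathcal I}^{-1}\tilde B^*$, which is bounded on $L^\infty$. This shows that $x^\circ$ is a fixed point of (6) up to $o(n^{-1/2})$.

Every monomial of $Q$ that involves $x$ has at least two factors. The map in (6) therefore has Lipschitz constant $O(\rho)$ on an $L^\infty$ ball of radius $O(\rho)$. By induction,

$$
\|x^{(J)}-x^\circ\|_\infty=O(\rho^{J+1})+o(n^{-1/2})=o(n^{-1/2}).
$$

Forms with two or more clusters are $O(n^{-2/3})$ by (13). Summing over the retained forms,

$$
\eta_n-\tilde\eta=E_{\omega_n}\tilde\Psi+\sum_TT(w_1,\dots,w_k)+o(n^{-1/2}). \tag{14}
$$

**Bias of $\hat T$.** We have $u=\tilde B^*\{(g_{\omega_n}-\tilde g)/\tilde g\}$. Products, smooth compositions and integration preserve Hölder bounds, so all inputs have bounded Hölder norms. Also $\|u\|_\infty\le C\rho$ and $\|t_r\|_\infty\le C\rho_r$.

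It follows that $\|D_jw_i\|_\infty\le C2^{-j\alpha}\log^2n$ at every level, including the base level. The folds are independent, so $E\hat T$ is the sum (8) with $w_i$ in place of $\hat w_i$. By (12), the omitted terms total $O(n^{-\beta}\log^Cn)=o(n^{-1/2})$.

**Variance of $\hat T$.** The sum (8) has $O(\log^kn)$ terms. It suffices to show that each has variance $O(n^{-1-c})$.

Fix the levels, and split each $\hat w_i$ into its mean and a centered part. This gives orthogonal terms indexed by the set $A$ of centered inputs. For $A\ne\emptyset$, let $\sigma_A^2$ be the second moment of that term, and put $M_A=\prod_{i\notin A}\|D_{j_i}w_i\|_\infty$.

Let $T_A$ be the form evaluated at independent single-unit estimators $D_{j_i}\mu_i$ for $i\in A$, and at $D_{j_i}w_i$ for $i\notin A$. Centering is an orthogonal projection, so

$$
\sigma_A^2\le Cn^{-|A|}E|T_A|^2\le Cn^{-|A|}\,\|T_A\|_\infty\,E|T_A|.
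$$

By (4) and (5), each $\mu_i$ has bounded total variation and $E|\mu_i|$ has a bounded density. Thus $E|D_{j_i}\mu_i|\le C$ pointwise, and (12) gives $E|T_A|\le CM_A$.

Moreover, $|D_{j_i}\mu_i|$ is at most a constant times a mixture of uniform densities on cubes of side comparable to $2^{-j_i}$. Each such density is a product of univariate densities bounded by $C2^{j_i}$. Order $A$ in any way. For each continuous variable in (12), integrate the univariate factor of the first member of $A$ that contains it, and bound the later factors by their suprema.

Suppose that, in every summand of (12), input $i$ shares at most $\nu_i$ continuous variables with the earlier members of $A$. We obtain

$$
n\sigma_A^2\le Cn^{1-|A|}M_A^2\prod_{i\in A}2^{j_i\nu_i}. \tag{15}
$$

*Case 1: $A$ contains no cluster input.* Let $a=|A|$. Order $A$ so that its levels satisfy $j_{(1)}\ge\dots\ge j_{(a)}$. Lemma 2 allows $\nu_{(l)}=(l-1)d_*$. By Chebyshev's sum inequality,

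$$
d_*\sum_{l=1}^a(l-1)j_{(l)}\le\frac{(a-1)d_*}{2}\sum_{l=1}^aj_{(l)}\le(a-1)\frac{\beta d_*}{2\alpha}\log_2n .
$$

If $a\ge2$, then (15) is $O(n^{-c})$ by (7). If $a=1$, some input lies outside $A$, and (15) is $O(\rho^2)$.

*Case 2: $A$ contains an input from the cluster, which belongs to pattern $r$.* Put the cluster inputs of $A$ first, beginning with one of highest level, say $i_0$.

Let $a$ now be the number of other members of $A$. Each shares at most $d_*$ variables with the cluster and at most $d_*$ with each other member, so we may take $\nu_i=ad_*$ for them. By (13), the cluster uses more than $\frac13\log_2n$ of the budget in (8). The other levels therefore satisfy

$$
d_*\sum j_i\le4\alpha\sum j_i\le4(\beta-\tfrac13)\log_2n\le\log_2n .
$$

These $a$ inputs contribute at most $n^{-a}n^a=1$ to (15).

For a cluster input, set $N_i=2^{j_id_r}$ if $i\in A$, and $N_i=2^{j_rd_r}$ otherwise. In the second case,

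$$
\|D_{j_i}t_r\|_\infty^2\le C\rho_r^2\le C(N_i/n)\log^4n.
$$

Among these $K_r+1$ numbers, $N_{i_0}$ is the largest, and their product is at most $n^{\beta d_r/\alpha}$. Hence

$$
n\sigma_A^2\le C(\log n)^C\prod_{i\ne i_0}\frac{N_i}{n}\le C(\log n)^C\,n^{K_r[\beta d_r/\{\alpha(K_r+1)\}-1]},
$$

where the product is over the cluster. This is $O(n^{-c})$ by (7).

**Conclusion.** We have shown that $\hat T=T(w_1,\dots,w_k)+o_p(n^{-1/2})$. By (9) and (14),

$$
\hat\eta-\eta_n=(\mathbb P_n-E_{\omega_n})\tilde\Psi+o_p(n^{-1/2}).
$$

Since $\|\tilde\Psi-\Psi_{\omega_n}\|_\infty\to0$, Chebyshev's inequality lets us replace $\tilde\Psi$ by $\Psi_{\omega_n}$. Restoring the $o(n)$ pilot units changes the average by $o_p(n^{-1/2})$. The delta method and the Lindeberg theorem give the stated limit. Continuity of $V$ gives the last assertion. ∎

## Appendix C. Proof of Theorem 2

We combine random perturbations on small cubes [8, 11] with moment matching [17]. The passage from complete to observed data follows the idea of [18].

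Fix $v$ and $z$ in (10). Write $z$ as a first derivative in a direction $b_0$, plus a finite linear combination of derivatives given by admissible pairs $(b_l,k_l)$ with $k_l\ge2$ and coefficients $a_l$. At $\omega_0$, define

$$
s(y,\delta)=\frac{v^\top\partial_\eta(f\pi_\delta)+f\,\partial_\tau\pi_\delta(\lambda_0+\tau b_0)+f\sum_la_l\,\partial_\tau^{k_l}\pi_\delta(\lambda_0+\tau b_l)}{f\pi_\delta}\bigg|_{\tau=0}.
$$

Let $\bar s=E(s\mid O)$. The denominator in (10) is $\sigma^2=E\bar s^2$. We may assume $\sigma>0$. Otherwise replace $z$ by $(1-\epsilon)z$ and let $\epsilon\downarrow0$ at the end; the proof of Proposition 1 shows that $v^\top\partial_\eta g\neq0$.

**The priors.** For each $l$, partition the continuous coordinates common to the patterns of $b_l$ into $N_l\asymp n^{1+\iota}$ equal cubes. Here $\iota>0$ is small.

Choose a smooth $\chi_l$ with values in $[0,1]$ that vanishes near the cube boundaries and equals one outside a set of measure $O(1/\log n)$. If the cubes have side $1/M_l$, its $j$th derivatives can be taken to be $O\{(M_l\log n)^j\}$. Put $\epsilon_l=n^{-1/(2k_l)}\log n$.

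Let $H_k$ be the degree-$k$ Legendre polynomial, scaled so that $E\{U^jH_k(U)\}=k!\,1(j=k)$ for $0\le j\le k$, with $U$ uniform on $[-1,1]$. Fix $t\in\mathbb R$. Attach independent variables to the cubes of grid $l$, with density

$$
1+t\,a_l(\log n)^{-k_l}H_{k_l}
$$

relative to this uniform law. This is a density for large $n$. Let $\xi_l(y)$ be the variable of the cube containing $y$, and set

$$
\eta=\eta_0+\frac{tv}{\sqrt n},\qquad \lambda_r=\lambda_{0r}+\frac{t\,b_{0r}}{\sqrt n}+\sum_l\epsilon_l\,b_{lr}\,\chi_l\,\xi_l .
$$

The $l$th perturbation has Hölder norm $O\{\epsilon_l(M_l\log n)^\alpha\}$. By admissibility, this tends to zero if $\iota$ is small enough. The prior is thus eventually supported in $\mathcal U$. Let $Q_{n,t}$ be the resulting mixture law of the complete sample. All limits below are under $Q_{n,0}$.

**Groups of bounded size.** Given their $Y$-values and the cube variables, the probability of the patterns of a bounded number of units is bounded away from zero. Its $j$th derivative in one variable of grid $l$ is $O(\epsilon_l^j)$.

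Change the laws of the relevant cube variables one at a time. By Taylor's theorem and the choice of $H_k$, each change alters the mixture probability by $O\{(\log n)^{-k_l}\epsilon_l^{k_l}\}=O(n^{-1/2})$. The conditional likelihood ratio of the group is therefore $1+O(n^{-1/2})$, with conditional mean one.

For one unit, the same expansion shows that the likelihood ratio of $(Y,\Delta)$ is $1+tn^{-1/2}s_n$. Up to a uniform $o(1)$ term, $s_n$ equals $s$ with $a_l$ replaced by $a_l\chi_l^{k_l}$. Thus $s_n$ is uniformly bounded, has mean zero under $Q_{n,0}$, and tends to $s$ in $L^2$.

**The complete-data likelihood ratio.** Join two units if they lie in the same cube of some grid. The expected number of joined pairs is $O(n^{1-\iota})$. The expected number of trees on $m$ units is $O(n^{m-(1+\iota)(m-1)})$, which tends to zero for a large fixed $m$. With probability tending to one, all connected components have bounded size and only $o(n)$ are not singletons.

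Given the $Y_i$, the patterns in different components are independent. For a non-singleton component, compare its log likelihood ratio with the sum of the one-unit log ratios. The difference is a conditionally centered $O(n^{-1/2})$ variable plus $O(n^{-1})$. These differences sum to $o_p(1)$. Hence $L_n=dQ_{n,t}/dQ_{n,0}$ satisfies

$$
\log L_n=\sum_{i=1}^n\log\{1+tn^{-1/2}s_n(Y_i,\Delta_i)\}+o_p(1).
$$

Given all cube variables $\xi$, the units are i.i.d. from a law $P_\xi$. Its density tends to that under $\omega_0$, uniformly in $(y,\delta,\xi)$. For bounded $\varphi$, changing one variable of grid $l$ changes $P_\xi\varphi$ by $O(1/N_l)$. The Efron–Stein inequality gives

$$
n\operatorname{Var}(P_\xi\varphi)\le C\|\varphi\|_\infty^2\,n^{-\iota}. \tag{16}
$$

Let $\mathbb G_n\varphi=n^{-1/2}\sum_i\{\varphi(Y_i,\Delta_i)-E_{Q_{n,0}}\varphi\}$. By (16), its centering may be replaced by $P_\xi\varphi$. Conditioning on $\xi$ now gives $\mathbb G_n(s_n-s)=o_p(1)$, asymptotic normality of $\mathbb G_ns$ and $\mathbb G_n\bar s$, and

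$$
\log L_n=t\,\mathbb G_ns-\tfrac12t^2Es^2+o_p(1). \tag{17}
$$

Both $L_n$ and its limit in law have mean one, so $L_n$ is uniformly integrable.

**The observed-data likelihood ratio.** Put $\varphi=s-\bar s$. Then $E_\xi(\varphi\mid O)\to0$ uniformly. By (16),

$$
\mathbb G_n\varphi=n^{-1/2}\sum_i\{\varphi(Y_i,\Delta_i)-E_\xi(\varphi\mid O_i)\}+o_p(1).
$$

Given $\xi$ and the observed data, the summands are independent, bounded and centered. Their average variance tends in probability to $Es^2-\sigma^2$. The conditional law of $\mathbb G_n\varphi$ given the observed data therefore tends to $N(0,Es^2-\sigma^2)$ in probability.

Use this and (17) to compute the conditional mean of $\min(L_n,M)$. Then let $M\to\infty$, using uniform integrability. The observed-data likelihood ratio is

$$
E(L_n\mid O_1,\dots,O_n)=\exp\{t\,\mathbb G_n\bar s-\tfrac12t^2\sigma^2+o_p(1)\},\qquad \mathbb G_n\bar s\xrightarrow{d}N(0,\sigma^2). \tag{18}
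$$

We apply the Hájek–Le Cam theorem [19, Theorem 3.11.5] in the following form. Suppose (18) holds for each $t$, and targets $\zeta_{n,t}$ satisfy $\sqrt n(\zeta_{n,t}-\zeta_{n,0})\to ta$. Then any estimators satisfy

$$
\sup_{I\text{ finite}}\ \liminf_n\ \max_{t\in I}E_{Q_{n,t}}\ell(\sqrt n\,|\check\zeta_n-\zeta_{n,t}|)\ge E\,\ell(|aZ|/\sigma).
$$

Here $\zeta$ is constant on the support of each prior, and $a=\dot\zeta^\top v$. Each mixture risk is at most the supremum over $\mathcal U$. Taking the supremum over $v$ and $z$ proves the bound.

**Equality of the variances.** If $\alpha>d_*/4$, an admissible pair with $k\ge2$ involves only one pattern $r$. Under the stated restriction on $d_r/(2\alpha)$, the admissible orders for $r$ are exactly $1,\dots,K_r$.

The $k$th powers of smooth functions span all smooth functions, as is seen by expanding $(1+\tau b)^k$. Thus $\Lambda$ is a dense subspace of $\{B_{\omega_0}(0,m)\}$, and

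$$
V^*=\sup_{x\ne0}\frac{\langle(\dot\zeta,0),x\rangle^2}{\langle x,\mathcal I_{\omega_0}x\rangle}=\langle(\dot\zeta,0),\mathcal I_{\omega_0}^{-1}(\dot\zeta,0)\rangle=V(\omega_0).\qquad∎
$$

## Appendix D. Proof of Theorem 3

Let $\mathcal M$ be the set of maximal patterns. For $r\in\mathcal M$, let $\tau_r$ be a variable observed under $r$ and under no other incomplete pattern. Write $a_\delta=e^{\lambda_\delta}$, $\partial_\delta=\partial/\partial a_\delta$ and $\pi=\pi_{\mathbf 1}$. Expectations are under $f_0$.

Each $r\in\mathcal M$ has the single parent $\mathbf 1$. Summing over paths gives

$$
1/\pi=A_0+\sum_{r\in\mathcal M}A_ra_r .
$$

Here $A_0,A_r\ge1$ are sums of products of odds of non-maximal patterns. They involve none of the $\tau$ variables, and $A_r$ is a function of $y_r$.

Fix distinct $r,r'\in\mathcal M$. Put $F=1/\pi-A_ra_r$ and $\mu_k=E(\pi^k\mid Y_r)$. Let $\mathcal P_j$ be the closed subspace of $L^2$ consisting of polynomials in $a_r$ of degree at most $j$, with coefficients free of $\tau_r$.

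**Lemma 3.** *(i) For each value of the other coordinates of $y_r$, the functions $\tau_r\mapsto a_r^j\mu_k$, $j\ge0$, $k\ge1$, are linearly independent.*

*(ii) If $U=\sum_{k=1}^Kb_k\pi^k$ with $b_k\in L^2$ free of $\tau_{r'}$, then*

$$
\max_k\operatorname{dist}(b_k,\mathcal P_{2K})\le C\operatorname{dist}(U\pi^{-K},\mathcal P_K).
$$

**Proof.** (i) Write $\tau=\tau_r$ and $y'=y_{-r}$. The conditional density of $y'$ is proportional to $e^{q(y')+\tau l(y')}$. By (11), $l$ is linear with positive coefficients. A linear relation would give polynomials $R_k$, not all zero, with

$$
\sum_kR_k(a_r)\int(F+A_ra_r)^{-k}e^{q+\tau l}\,dy'=0 .
$$

By analyticity this holds for all real $\tau$. After division by a power of $a_r$, the function $R(F)=\sum_kR_k(0)F^{-k}$ is not identically zero. As $\tau\to-\infty$, $a_r$ decays exponentially, and hence so does $\int R(F)e^{q+\tau l}\,dy'$.

However, the slopes are positive, so $F(y')-F(0)\ge c\,\tau_{r'}\geq 0$. Near $y'=0$, therefore, $R(F)$ has one sign and $|R(F)|\ge c\,\tau_{r'}^m$ for some $m$. This neighborhood contributes at least $c|\tau|^{-m-p}$ in absolute value. Its complement contributes an exponentially small amount. This is a contradiction.

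(ii) Expand

$$
U\pi^{-K}=\sum_kb_k(F+A_ra_r)^{K-k}=\sum_{j<K}\beta_jF^j,
$$

where the $\beta_j$ are free of $\tau_{r'}$. Since the odds are log-linear, projection onto $\mathcal P_K$ is a fixed projection in the variable $\tau_r$. It commutes with multiplication by $F$.

As functions of $\tau_{r'}$, the powers $1,F,\dots,F^{K-1}$ have a nonsingular Gram matrix, uniformly by compactness. Hence $\operatorname{dist}(\beta_j,\mathcal P_K)\le C\operatorname{dist}(U\pi^{-K},\mathcal P_K)$. Each $b_k$ is a linear combination of the $\beta_j$, with coefficients that are polynomials in $A_ra_r$ of degree less than $K$. ∎

**Reduction of (A3).** Let $\alpha>d_*/4$. A non-maximal incomplete pattern has $d_\delta\le d_*$, so $K_\delta=1$. It suffices to prove (A3) after increasing the orders of all maximal patterns to a common $K\ge2$.

Let $z=B_{\omega_0}x$. For non-maximal $\delta$, (1) gives $(\Xi z)_\delta=p_\delta m_{\delta1}$. These components of $x$ are thus bounded by $C\|z\|_2$, and we may take them to be zero.

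Derivatives in $\lambda_r$ and in $a_r$ are related by a bounded triangular map with bounded inverse. For $r\in\mathcal M$,

$$
\partial_r^k\pi=(-1)^kk!\,A_r^k\pi^{k+1},\qquad \partial_r^k\pi_r-a_r\partial_r^k\pi=(-1)^{k-1}k!\,A_r^{k-1}\pi^k .
$$

After a boundedly invertible change from $(m_{rk})$ to $(b_{rk})$, we obtain

$$
z_{\mathbf 1}=f_0\pi\Big(s-\sum_{r\in\mathcal M}U_r\Big),\qquad (\Xi z)_r=\frac1{A_r}\int f_0U_r\,dy_{-r},\qquad U_r=\sum_{k=1}^Kb_{rk}(y_r)\pi^k, \tag{19}
$$

where $s=v^\top\partial_\theta\log f$. The other components of $\Xi z$ vanish.

First let $v=0$. For $r''\ne r$ we have $U_{r''}\pi^{-K}\in\mathcal P_K$. Thus (19) and Lemma 3(ii) place each $b_{rk}$ within $C\|z\|_2$ of a function $b_{rk}'(y_r)\in\mathcal P_{2K}$. The second equation in (19) gives $\|\sum_kb_{rk}'\mu_k\|_2\le C\|z\|_2$.

By Lemma 3(i) and compactness, the Gram matrix of the relevant functions $a_r^j\mu_k$ is uniformly nonsingular. It follows that $\|b_{rk}\|_2\le C\|z\|_2$.

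So $B_{\omega_0}$ is bounded below on $\{v=0\}$. Since $v$ is finite-dimensional, (A3) holds provided that

$$
s=\sum_{r\in\mathcal M}U_r,\qquad E(U_r\mid Y_r)=0\quad(r\in\mathcal M) \tag{20}
$$

is impossible for $v\neq0$.

**Part (a).** Here $s$ is a quadratic polynomial. Assume (20). Fix all variables except $\tau_r$ and $\tau_{r'}$, and use $a=a_r$ and $a'=a_{r'}$ as coordinates. Write

$$
s=s_1(\log a)+s_2(\log a')+\varrho\log a\log a',
$$

with $s_1,s_2$ polynomials.

Each $U_{r''}\pi^{-K}$ is a polynomial of degree less than $K$ in at least one of $a$ and $a'$. Therefore $\partial_a^K\partial_{a'}^K(s\pi^{-K})=0$, first in the sense of distributions and then pointwise.

Applying $\partial_a\partial_{a'}$ once more removes the terms in $s_1$ and $s_2$. For $0\le j\le K$, $\partial_a^{K+1}(a^j\log a)$ is a nonzero multiple of $a^{j-K-1}$. What remains is $\varrho$ times a nonzero Laurent polynomial, so $\varrho=0$.

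The identity now reads

$$
A_{r'}^K\,\partial_a^K\{s_1(\log a)\}+A_r^K\,\partial_{a'}^K\{s_2(\log a')\}=0 .
$$

Thus $s_1(\log a)$ is a polynomial in $a$, which forces $s_1$ to be constant.

Hence $s$ is free of $\tau_r$, and $U_r\pi^{-K}\in\mathcal P_K$. Lemma 3(ii) gives $b_{rk}\in\mathcal P_{2K}$. Then (20) and Lemma 3(i) give $U_r=0$. This holds for every $r$, so $s=0$ and $v=0$.

**Part (b).** We can choose $r\in\mathcal M$ and $\kappa\ne r$ with overlap $d_*$ so that either $\kappa$ is maximal, or $r$ is the only maximal pattern above $\kappa$. Indeed, if a pair attaining $d_*$ includes a non-maximal $\kappa$, then $d_\kappa=d_*$. If two maximal patterns lie above this $\kappa$, they also attain $d_*$.

Put $G=\partial_\kappa(1/\pi)>0$. In the first case, $G=A_\kappa$ and $\partial_\kappa A_r=0$. In the second case, every incomplete pattern on a path through $\kappa$ lies at or below $r$, so $G$ is a function of $y_r$. In both cases $G\in\mathcal P_1$ and $G$ is free of $\tau_{r'}$.

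Let $b(\tau_r)$ be smooth, zero on $[0,1/2]$ and positive on $(1/2,1]$. With $\pi_{P_\kappa}=\sum_{\delta\in P_\kappa}\pi_\delta$, define

$$
\dot a_r=\frac{b\,E(\partial_\kappa\pi\mid Y_r)}{\mu_1},\qquad 
\dot a_\kappa=\frac{E(b\,\partial_r\pi_{P_\kappa}\mid Y_\kappa)}{E(\pi_{P_\kappa}\mid Y_\kappa)},\qquad 
\mathcal L=b\,\partial_r\partial_\kappa-\dot a_r\partial_r-\dot a_\kappa\partial_\kappa,
$$

and let $s=(\mathcal L\pi)/\pi$. Then

$$
\int f_0\,s\,\pi_\delta\,dy_{-\delta}=\int f_0\,\mathcal L\pi_\delta\,dy_{-\delta}\qquad(\delta\in\mathcal D). \tag{21}
$$

To check this, apply the injective map $\Xi$ to both sides. The $\mathbf 1$-components agree by the definition of $s$. The other components of the left side vanish by (1). On the right, the $r$- and $\kappa$-components vanish by the choice of $\dot a_r$ and $\dot a_\kappa$, and the rest vanish by (1).

Summing and integrating (21) gives $Es=0$. Take $f(\cdot;\theta)=f_0(1+\theta s)$ for $\theta$ in a small interval around zero, and take $h=s$.

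We next rule out (20) for this $s$, which also shows that $s\ne0$. Direct differentiation gives $s=b\,\Gamma+\dot a_\kappa G\pi$, where

$$
\Gamma=2A_rG\pi^2-\Big\{\partial_\kappa A_r+\frac{A_rE(G\pi^2\mid Y_r)}{\mu_1}\Big\}\pi,\qquad 
E(\Gamma\mid Y_r)=A_rE(G\pi^2\mid Y_r)-\mu_1\partial_\kappa A_r .
$$

The function $E(\Gamma\mid Y_r)$ is analytic in $\tau_r$ and is not identically zero in $\tau_r$. In the first case it is positive. In the second it equals $A_rG\mu_2-\mu_1\partial_\kappa A_r$, and Lemma 3(i) applies.

If (20) held, then $(b\Gamma-U_r)\pi^{-K}\in\mathcal P_K$. By Lemma 3(ii), $b\Gamma-U_r=\sum_kb_k\pi^k$ with $b_k\in\mathcal P_{2K}$. Taking conditional means would make $b\,E(\Gamma\mid Y_r)$ analytic in $\tau_r$, for almost every value of the other coordinates. This is impossible, because it vanishes on $[0,1/2]$ but not identically.

Hence $s\ne0$, Conditions (A1) and (A2) hold, $\dot\zeta=Es^2>0$, and (A3) holds for all $\alpha>d_*/4$.

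Now let $\alpha<d_*/4$. The second derivatives in the two log-odds directions $(b_r,b_\kappa)=(b/a_r,\pm1/a_\kappa)$ are admissible. Their difference is $4\int f_0\,b\,\partial_r\partial_\kappa\pi_\delta\,dy_{-\delta}$. By (21), $\partial_\theta g_{\omega_0}\in\Lambda$, so $V^*=\infty$.

**Part (c).** Choose $r\in\mathcal M$ with $d_r=d$, and let $s=\pi^2-\pi\mu_2/\mu_1$. Then $E(s\mid Y_r)=0$. Also $s\ne0$, because $\pi$ varies with $\tau_{r'}$. Use the model $f_0(1+\theta s)$ and $h=s$.

In (19), take $K=2$, $U_r=s$, and all other $U_{r''}$ equal to zero. This gives $\Xi z=0$, so $z=0$. Thus $\partial_\theta g_{\omega_0}$ is a combination of first and second derivatives in $\lambda_r$ with smooth coefficients. For $\alpha<d/4$ these lie in $\Lambda$, and $V^*=\infty$. ∎
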